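# Orthogonal regularizers under gradient noise: what is the cost of not transposing?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The regularizer $\|W^\top W-I\|_1$ has sparse minimizers when $W\in\mathbb R^{n\times p}$ is horizontal ($n<p$). We study its gradient flow with isotropic noise at temperature $T$. We measure the mean time, from the worst initialization, until some column has norm $1/2$. If $p/n\to a\in(1,\infty)$ and $e^{-p}\le T\le1/(p\log p)$, this time is $p^{(1/4+o(1))(p-n)}$. If the matrix is first transposed, it is at most $1+\log(1/T)$.**

**The lower bound persists for arbitrarily small $T$, and it holds for the squared regularizer when $T\le p^{-5}$. When $p/n$ exceeds an absolute constant and $T\le 1/p$, a weaker exponential bound holds from every initialization whose column norms are at most a small multiple of $\sqrt{pT}$.**

## I. Introduction

Orthogonal regularizers are used to stabilize the training of neural networks [2] and to make them easier to interpret [3]. The columns of a horizontal weight matrix cannot be orthonormal, so one must decide whether to transpose it before regularizing.

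Massart [1] showed that this choice is irrelevant for the squared Frobenius norm. For the entrywise $l^1$ norm and $n=p-1$, she proved that every minimizer has orthonormal rows and one zero column. Her experiments suggest a similar sparsification for other shapes.

We ask how far this picture extends. The description of the minimizers holds for all $n<p$, but it can fail badly as a description of noisy training. Arbitrarily weak noise can hold *all* the columns near zero for a superexponential time. We determine the exact exponent.

### A. Mathematical formulation

Let $R(W)=\|W^\top W-I_p\|_1$, where $\|\cdot\|_1$ is the entrywise norm. Almost everywhere, $\nabla R=2WS$ with $S=\operatorname{sign}(W^\top W-I_p)$. We consider the Langevin dynamics

$$dW_t=-\nabla R^\alpha(W_t)\,dt+\sqrt{2T}\,dB_t,\qquad\alpha\in\{1,2\},\tag{1}$$

where $B$ is a standard matrix Brownian motion. The $\mathrm{Orth}_{l^1}$ regularizer of [1] is the case $\alpha=2$.

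The drift is locally bounded and points inward far from the origin, so (1) has a unique weak solution. This solution is reversible for the Gibbs measure, whose density is proportional to $e^{-R^\alpha/T}$.

We write $k=p-n$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_*$ for the nuclear norm. Let $\Omega_\rho$ be the set of matrices whose columns all have norm less than $\rho$. Let $\tau$ be the exit time of (1) from $\Omega_{1/2}$.

### B. Escape from saddle points in the literature

For smooth functions, random perturbations give a fast escape from strict saddles [4], whereas plain gradient descent may need exponential time [5]. Nonsmooth avoidance results [6], [7] assume an active manifold or a locally smooth Moreau envelope. For general nonsmooth functions, bounded noise need not prevent convergence to a nonminimal point [8]. Landscapes of $l^1$ factorization problems with a low-rank target are studied in [9], [10].

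Noise that vanishes at a saddle can make it attractive [11]. The noise in (1) does not vanish, and our mechanism is closer to the free energy wells of [12]. We borrow from that line of work the idea of bounding an exit time by the Gibbs mass of a bottleneck; see [13] for sharp exponential rates in spiked matrix models. We know of no earlier escape time estimate for $R$.

### C. Contributions

We prove the following.

- **Horizontal matrices.** Let $p/n\to a\in(1,\infty)$, $\alpha=1$ and $e^{-p}\le T\le1/(p\log p)$. Then $\sup_{W_0}\mathbb E\tau=p^{(1/4+o(1))(p-n)}$ (Corollary II.6). The lower bound also holds for all smaller $T$, and for $\alpha=2$ if $T\le p^{-5}$ (Proposition II.4).
- **Vertical matrices.** If $n>p$, $\alpha=1$ and $T\le1/(4n)$, then $\mathbb E\tau\le1+\log(1/T)$ from every initialization (Proposition II.2). Transposition therefore removes the trap, and the transition occurs at aspect ratio one.
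- **Prescribed initializations.** If $\alpha=1$, $T\le1/p$ and $p/n$ is large enough, every initialization that is small relative to $\sqrt{pT}$ is trapped for a time $e^{cp}$ (Proposition III.2).

These statements concern the continuous-time model (1), not minibatch noise. Only the last one allows a data loss, whose gradient must be small.

## II. Comparison of vertical and horizontal matrices

### A. Minimizers

We first record an elementary extension of [1, Prop. II.3].

**Proposition II.1.** *Let $n<p$. Then $R(W)\ge k+\|WW^\top-I_n\|_*$. Moreover, $R(W)=k$ if and only if $k$ columns vanish and the others form an orthogonal matrix.*

*Proof.* The entrywise $l^1$ norm dominates the nuclear norm, and $\|W^\top W-I_p\|_*=k+\|WW^\top-I_n\|_*$. If $R(W)=k$, then $I_p-W^\top W$ is a projector of trace $k$ and $l^1$ norm $k$, so it is diagonal. The converse is clear. □

For a minimizer $W_*$ and $0\le s\le1$, we have $R(sW_*)=p-ns^2$. Hence no energy barrier separates the origin from the minimizers.

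### B. Vertical matrices

**Proposition II.2.** *Let $n>p$ and $T\le1/(4n)$. If $\alpha=2$, assume also $T\le1/(2p^2)$. For every $W_0$ and $t>0$,*

$$\frac1t\int_0^t\mathbb E\,R^\alpha(W_s)\,ds\le\frac{\|W_0\|_F^2+2p\log(1/T)}{4t}+npT.$$

*If $\alpha=1$, then also $\mathbb E\tau\le1+\log(1/T)$.*

*Proof.* Put $A=(W^\top W+T^2I)^{-1}$ and $V=\|W\|_F^2+\log\det A$. Then $0\le V\le\|W\|_F^2+2p\log(1/T)$ and $\nabla V=2W(I-A)$. Direct computation gives

$$\langle\nabla V,\nabla R\rangle=4R+4T^2\operatorname{tr}(AS)\ge4R-4pT^2\operatorname{tr}A,$$

$$\Delta V=2np-2(n-p-1)\operatorname{tr}A-2T^2\big((\operatorname{tr}A)^2+\operatorname{tr}A^2\big).$$

Let $\gamma=\alpha R^{\alpha-1}$. Using $n-p-1\ge0$ and maximizing over $\operatorname{tr}A$, we bound the drift of $V(W_t)$ by

$$-4\gamma R+2\gamma^2p^2T+2npT\le-4R^\alpha+4npT.$$

Itô's formula gives the first claim. Before time $\tau$ we have $R\ge3p/4$, so for $\alpha=1$ the drift is at most $-2p$. Optional stopping gives the second claim. □

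### C. Horizontal matrices: preliminaries

In the rest of Section II, $p\to\infty$ and $p/n\to a\in(1,\infty)$. The constants $c,C>0$ depend only on $a$ and may change from line to line.

On $\Omega_1$ we have $R=p+H$, where

$$H(Y)=\sum_{j\ne l}|\langle y_j,y_l\rangle|-\sum_j|y_j|^2.$$

For $\alpha=1$, the process $Y=W/\sqrt T$ thus solves $dY=-\nabla H\,dt+\sqrt2\,dB$ until time $\tau$. This equation does not involve $T$.

Put $\nu=e^{-H}dY$ and $\mathcal E(f)=\int|\nabla f|^2d\nu$. The semigroup $P_t$ killed outside $\Omega_\rho$ is symmetric in $L^2(\nu)$, with Dirichlet form $\mathcal E$ on $H^1_0(\Omega_\rho)$ [14]. By the spectral theorem,

$$\langle f,P_tf\rangle_\nu\ge\|f\|_\nu^2-t\,\mathcal E(f),\qquad\|P_t\|\le e^{-\Lambda t},\quad\Lambda=\inf_f\frac{\mathcal E(f)}{\|f\|_\nu^2}.\tag{2}$$

We use coordinates adapted to the first column. Write $y_1=\sqrt r\,u$ with $|u|=1$. For $j\ge2$, write $y_j=z_ju+y_j'$ with $y_j'\perp u$, and put $g_j=\langle y_1,y_j\rangle=\sqrt r\,z_j$. The vectors $y_j'$ form a matrix $Y'\in\mathbb R^{d\times q}$, where $d=n-1$ and $q=p-1$. Then

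$$dY=\tfrac12r^{-(k+1)/2}\,dr\,du\,dg\,dY',\qquad H(Y)=-r+2\|g\|_1+\Psi(1/r),\tag{3}$$

where

$$\Psi(\theta)=\sum_{j\ne l}|\langle y_j',y_l'\rangle+\theta g_jg_l|-\sum_j(|y_j'|^2+\theta g_j^2).$$

The function $\Psi$ is convex and $\|g\|_1^2$-Lipschitz, and $\Psi(0)=H(Y')$.

The exponent $1/4$ comes from the Jacobian in (3), which loses a factor of about $p^{k/4}$ between $r=\sqrt p$ and $r=p$. The difficulty is to control $\Psi$ on this range. For this we need to know that few inner products are close to zero.

**Lemma II.3.** *Let $(x,y)$ range over two centered balls of $\mathbb R^d$ with radii in $[\rho/2,\rho]$, with density proportional to*

$$\exp\Big(|x|^2+|y|^2-2|b+\langle x,y\rangle|-2\sum_i|b_i+\langle v_i,x\rangle|-2\sum_i|b_i'+\langle v_i,y\rangle|\Big).$$

*Let $0<\eta\le1$. Let $\omega$ be uniform on a symmetric set $K$ of volume $\beta^{-d}$, contained in the centered ball of radius $\eta\rho/2$. Assume that*

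$$\eta\rho^2+|b|+\sum_i\big(|b_i|+|b_i'|+\mathbb E|\langle v_i,\omega\rangle|\big)=O(p).$$

*Then the density of $\langle x,y\rangle$ is $O(1+\beta^2/\sqrt p)$.*

*Proof.* We remove the term $|x|^2$ by the Hubbard–Stratonovich transformation. Let $\xi=2x+\sqrt2\,\zeta$, with $\zeta$ an independent standard Gaussian vector. Given $(\xi,y)$, the density of $x$ is proportional to $\pi_\xi(x)e^{-2|b+\langle x,y\rangle|}$, where

$$\pi_\xi(x)\propto e^{\langle\xi,x\rangle-U(x)},\qquad U(x)=2\sum_i|b_i+\langle v_i,x\rangle|.$$

The probability density $\pi_\xi$ is log-concave and does not depend on $y$.

For $x_0$ in the ball, the point $x_1=(1-\eta)x_0+\omega$ is also in the ball, and $\mathbb EU(x_1)\le U(x_0)+Cp$. Jensen's inequality gives

$$1\ge\beta^{-d}\,\mathbb E\pi_\xi(x_1)\ge\beta^{-d}\,\pi_\xi(x_0)\,e^{-Cp-\eta\rho|\xi|}.$$

Hence $\pi_\xi\le(C\beta\kappa)^d$, where $\kappa=e^{\eta\rho|\xi|/d}$ satisfies $\mathbb E\kappa\le C$. The same argument bounds the density of $y$ given $(x,\xi)$ by $(C\beta)^d$, because the terms $|y|^2$ and $|b+\langle x,y\rangle|$ cost only $O(\eta\rho^2+|b|)$.

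Let $\Sigma$ be the covariance of $\pi_\xi$. Gaussians maximize entropy for a given covariance, so $\det\Sigma^{1/2}\ge(C\beta\kappa)^{-d}$. Thus $v=|\Sigma^{1/2}y|$ satisfies

$$\mathbb P(v\le s\mid\xi)\le(C\beta^2\kappa s/\sqrt d)^d,$$

and therefore $\mathbb E[1/v]\le C\beta^2/\sqrt p$.

Under $\pi_\xi$, the variable $\langle x,y\rangle$ has a log-concave density $\varphi$ with standard deviation $v$. The interval $\{\varphi\ge\max\varphi/e\}$ has length at least $cv$, since $\varphi$ decays exponentially outside it. So every point $s$ of the support lies in an interval of length $\min(1,cv)$ on which $\varphi\ge\varphi(s)/e$. On this interval, $e^{-2|b+\cdot|}$ varies by a factor of at most $e^2$. The density of $\langle x,y\rangle$ given $(\xi,y)$ is therefore at most $C(1+1/v)$. Taking expectations concludes the proof. □

### D. Horizontal matrices: lower bound on the escape time

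**Proposition II.4.** *Let $p/n\to a\in(1,\infty)$ and fix $\varepsilon_0>0$. Assume $T\le1/(p\log p)$ if $\alpha=1$, and $T\le p^{-5}$ if $\alpha=2$. There is $\varrho\le\frac12\sqrt{Tp\log p}$ with the following property. If $W_0$ follows the Gibbs measure conditioned on $\Omega_\varrho$, then with probability $1-o(1)$,*

$$W_t\in\Omega_\varrho\quad\text{for all }t\le p^{(1/4-\varepsilon_0)k}.$$

*Proof.* Fix a small $\varepsilon>0$, on which the constants $C$ will not depend, and put

$$\rho^2=(k/4-\sqrt\varepsilon\,p)\log p.$$

Let $Z$ and $Z'$ be the integrals of $e^{-H}$ over $\Omega_\rho$ in $\mathbb R^{n\times p}$ and in $\mathbb R^{d\times q}$, respectively. Let $Y'$ have density $e^{-H}/Z'$ on the latter set, and put $G=Y'^\top Y'$.

*Step 1: with probability at least $1-e^{-p}$, all columns of $Y'$ are within distance $p^{1/4+\varepsilon}$ of a subspace of dimension at most $\varepsilon p$.*

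If the entries of $Y'$ are drawn uniformly from $[-p^{-1/4},p^{-1/4}]$, then $\mathbb E|G_{jl}|\le1$ for $j\ne l$. Jensen's inequality gives

$$Z'\ge e^{-Cp^2}p^{-dq/4}.\tag{4}$$

Run Gram–Schmidt on $Y'$, always taking the longest residual as pivot, until all residuals have norm at most $p^{1/4}$. Let $m$ be the number of pivots. Let $m_1$ and $m_2$ count the pivots longer than $p^{1/2}$ and $p^{1/4+\varepsilon}$, respectively.

The matrix $G$ is the sum of a matrix of rank $m_1$ and a positive semidefinite matrix of trace at most $p^2$. Consequently,

$$q\rho^2+H(Y')=\|\rho^2I-G\|_1\ge\|\rho^2I-G\|_*\ge(q-m_1)\rho^2-p^2.$$

Applying this bound to a fraction $1-1/\log p$ of $H$ gives

$$-H(Y')\le m_1\rho^2+2p^2-\frac1{\log p}\sum_{j\ne l}|G_{jl}|.$$

Fix $m,m_1,m_2$ and the order of the pivots; there are $e^{O(p\log p)}$ choices. Suppose that the $i$th pivot, a vector of $\mathbb R^{d-i+1}$, has length $s$. Each of the $q-i$ remaining columns has one component along it. Integrating this component against the corresponding factor $e^{-2|G_{jl}|/\log p}$ gives $(\log p)/s$. In polar coordinates, the pivot then contributes $\int s^{-k}ds$.

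For $j\le p$, the unit sphere and the unit ball of $\mathbb R^j$ have measure at most $C^pp^{-j/2}$. Including the final residuals, the mass of our choice is thus at most

$$(C\log p)^{p^2}\,e^{m_1\rho^2}\,p^{-\frac{d^2-(d-m)^2}4}\;p^{-\frac{mk}4-\frac{m_1k}4-(m_2-m_1)\varepsilon k}\;p^{-\frac{(d-m)(q-m)}4}.$$

Since $e^{\rho^2}\le p^{k/4-\varepsilon k}$, this is at most $(C\log p)^{p^2}p^{-dq/4-\varepsilon km_2}$. Summing over the choices with $m_2>\varepsilon p$ and dividing by (4) proves the claim.

*Step 2: $Z\ge p^{-(n+p)/4-C\varepsilon p}Z'$.*

Fix $j\ne l$ and condition on the other columns of $Y'$. Except with probability $e^{-p}$, they are close to a subspace $F$ as in Step 1. Let $K$ be the product of the ball of radius $1/p$ in $F$ and the ball of radius $p^{1/4-\varepsilon}$ in $F^\perp$. Lemma II.3 applies with $\eta=1/\log p$ and $\beta\le p^{1/4+C\varepsilon}$. Hence, for some constant $C_1$,

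$$\mathbb P(|G_{jl}|\le s)\le p^{C_1\varepsilon}s+e^{-p}.$$

Put $\sigma=p^{-1/4-C_1\varepsilon}$ and $\vartheta=1-\sigma^2/\rho^2$. We build a random $Y\in\Omega_\rho$ from $Y'$. Its first column is uniform in the ball of radius $p^{1/4}$, with direction $u$. Its other columns are $z_ju+\sqrt\vartheta\,y_j'$, with $z_j$ independent and uniform in $[-\sigma,\sigma]$. By the symmetry of $z_jz_l$,

$$\mathbb E\big(|\vartheta G_{jl}+z_jz_l|-|\vartheta G_{jl}|\big)\le\sigma^2\,\mathbb P(|G_{jl}|\le2\sigma^2)\le3/p.$$

The first column adds at most $2p$ to $H$, and $\vartheta H(Y')\le H(Y')+p\sigma^2$. Thus $\mathbb E[H(Y)-H(Y')]\le Cp$. By Jensen's inequality,

$$Z\ge e^{-Cp}(cp^{-1/4})^n(2\sigma)^q\,\vartheta^{dq/2}Z'.$$

Since $\vartheta^{dq/2}\ge e^{-p}$, the claim follows.

*Step 3: the bottleneck.*

All sets in this step are intersected with $\Omega_\rho$. Put $\delta_j=\sum_{l\ne j}|\langle y_j,y_l\rangle|-|y_j|^2$. If $\delta_1=\|g\|_1-r$ is negative, then $\|z\|_1\le\rho$, and (3) gives

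$$H(Y)\ge H(Y')-\delta_1^2/r\ge H(Y')-|\delta_1|.$$

The set $\{|y_1|\le\rho,\ \|z\|_1\le\rho\}$ has volume $p^{-p/2+o(p)}$. By Step 2, for every $M>0$,

$$\nu(-M\le\delta_1<0)\le e^Mp^{-k/4+C\varepsilon p}Z.\tag{5}$$

If $\delta_1\ge0$, replacing $y_1$ by $\varepsilon y_1$ lowers $H$ by at least $(1-\varepsilon)^2r$. Therefore

$$\nu(\delta_1\ge0,\ |y_1|\ge\rho-1)\le\varepsilon^{-n}e^{-(1-\varepsilon)^2(\rho-1)^2}Z\le p^{-k/4+2\sqrt\varepsilon p}Z.\tag{6}$$

Define

$$f=\Big[\min\big\{1,\ \min_j(1+\delta_j),\ \min_j(\rho-|y_j|)\big\}\Big]_+.$$

By (5) with $M=\rho^2$ and by (6), $\|f\|_\nu^2=(1-o(1))Z$. By (5) with $M=1$, by (6), and since $|\nabla f|\le Cp\rho$,

$$\mathcal E(f)\le p^{-k/4+3\sqrt\varepsilon p}Z.$$

Start $Y$ from $\nu/Z$ on $\Omega_\rho$. As $0\le f\le1$, (2) shows that it stays in $\Omega_\rho$ until time $t$ with probability at least

$$\langle f,P_tf\rangle_\nu/Z\ge1-o(1)-t\,p^{-k/4+3\sqrt\varepsilon p}.$$

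For small $\varepsilon$, this proves the case $\alpha=1$ with $\varrho=\rho\sqrt T$.

For $\alpha=2$, put $Y=W\sqrt{2p/T}$. On $\Omega_\rho$,

$$R^2/T=p^2/T+H(Y)+TH(Y)^2/(4p^2).$$

The last term is uniformly $o(1)$ when $T\le p^{-5}$. The rescaling multiplies the Dirichlet form by $2p$, so the same function $f$ gives the result. □

### E. Horizontal matrices: matching upper bound

We now show that the exponent cannot be improved by any other choice of trap.

**Proposition II.5.** *Let $p/n\to a\in(1,\infty)$. For large $p$, every compactly supported Lipschitz function $f$ satisfies $\mathcal E(f)\ge e^{-Cp}p^{-k/4}\|f\|_\nu^2$.*

*Proof.* Normalize $f$ so that $\mu=f^2\nu$ is a probability measure, and put $\lambda=\mathcal E(f)$. We may assume $\lambda\le e^{-C_0p}$, with $C_0$ larger than the constants below.

We will repeatedly let one or two columns, or their components orthogonal to $u$, vary in balls of radius $O(\sqrt p)$, with everything else fixed. On such a fiber, the conditional law of $\nu$ is log-concave up to a factor $e^{O(p)}$. A log-concave law on a set of diameter $D$ has Poincaré constant $O(D^2)$ [15], so the conditional law has Poincaré constant at most $e^{Cp}$.

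Write a bar for its expectation, and use $f^2\le2\bar f^{\,2}+2(f-\bar f)^2$. For a union $E$ of fibers and a function $0\le\phi\le Cp$, we obtain

$$\int_E\phi\,d\mu\le2\int_E\bar\phi\,d\mu+e^{Cp}\lambda.\tag{7}$$

*Step 1: the size of the longest column.*

As a function of $s=|y_j|$, with its direction and the other columns fixed, $\nu$ has density $w(s)\propto s^{n-1}e^{s^2-2Ls}$ for some $L\ge0$. For $s\ge\sqrt p$ we have $(\log w)''\ge1$. Expanding $\int(h'+\frac12h(\log w)')^2w\ge0$ and integrating by parts gives $\int h'^2w\ge\frac12\int h^2w$ for Lipschitz $h$ with compact support in this range.

Take $h=\chi f$, where $\chi$ rises linearly from $0$ at $\sqrt p$ to $1$ at $9\sqrt p$. We get

$$\mu(|y_j|\ge9\sqrt p)\le4\lambda+1/(16p).$$

Next, suppose that $y_2,\dots,y_p$ have norm at most $p^{1/4}$, and let $y_1$ vary in the ball of that radius. By Jensen's inequality, its conditional density is at most $e^{Cp}$ times the uniform density. For a small constant $c_0\in(0,1)$, (7) then gives $\mu(\max_j|y_j|^2\le c_0\sqrt p)=o(1)$. Thus, with $\mu$-probability at least $15/16-o(1)$,

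$$c_0\sqrt p\le\max_j|y_j|^2\le81p.\tag{8}$$

*Step 2: its inner products.*

Let $\sigma^2\in[c_0\sqrt p,162p]$ be a power of two, and let $y_1$ vary in the ball of radius $\sigma$. Its conditional density is within a factor $e^{\sigma^2}$ of the density proportional to $\prod_je^{-2|g_j|}$. Put $\psi(x)=\frac12\min(\sigma^2x^2/p,|x|)$.

Following the peakedness argument of Kanter [16], we replace the factors $e^{-2|g_j|}$ by $e^{\psi(g_j)-2|g_j|}$ one at a time. Both kinds of factors are mixtures of indicators of symmetric slabs. By the Brunn–Minkowski inequality, the integral of the other factors over the section $\{g_j=x\}$ of the ball is even and nonincreasing in $|x|$. By Chebyshev's association inequality, each replacement therefore multiplies the total integral by at most

$$\int e^{\psi(x)-2|x|}dx\le1+C\sigma^2/p.$$

So the conditional expectation of $\exp\sum_j\psi(g_j)$ is at most $e^{C\sigma^2}$. By Markov's inequality, $\sum_j\psi(g_j)\le C\sigma^2$ except with conditional probability $e^{-\sigma^2}$. Apply (7) and take a union bound over columns and values of $\sigma$. Outside a set of $\mu$-measure $o(1)$, every column whose squared norm $r$ lies in the range (8) satisfies

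$$\sum_j\min(rg_j^2/p,\ |g_j|)\le Cr.\tag{9}$$

Let $E$ be the event that the first column is the longest and that (8) and (9) hold. After relabeling the columns, $\mu(E)\ge3/(4p)$.

Call $j$ *light* if $|g_j|\le c_0^2p/(2r)$, and *heavy* otherwise. On $E$,

$$\sum_{j\text{ light}}g_j^2\le Cp,\qquad\sum_{j\text{ heavy}}|g_j|\le Cr,\qquad\|g\|_1\le Cp.\tag{10}$$

*Step 3: $\Psi$ is nearly affine.*

Consider the second difference

$$\mathcal D=\Psi(0)+\Psi(2/r)-2\Psi(1/r)=2\sum_{j\ne l}\big(|g_jg_l|/r-|\langle y_j,y_l\rangle|\big)_+.$$

By (10), the pairs containing a heavy index contribute at most $Cp$.

For a light pair $(j,l)$, let $y_j',y_l'$ vary within $E$. They range over balls of radii $(r-z_j^2)^{1/2}$ and $(r-z_l^2)^{1/2}$, and $z_j^2,z_l^2\le r/4$. Apply Lemma II.3 with $\rho=\sqrt r$, $\eta=1$, and $K$ the ball of radius $\frac12c_0\sqrt{p/r}$. The offsets $z_jz_i$ and $z_lz_i$ have total size at most $2\|g\|_1$. The vectors $v_i=y_i'$ have norm at most $\sqrt r$, and $\beta\le C\sqrt r$.

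The conditional density of $\langle y_j,y_l\rangle$ is thus at most $Cr/\sqrt p$. The corresponding term of $\mathcal D$ has conditional mean at most $Cg_j^2g_l^2/(r\sqrt p)$. By (8) and (10), these means sum to at most $Cp$. By (7) and Markov's inequality, there is a set $E'\subset E$ with $\mu(E')\ge1/(2p)$ on which $\mathcal D\le C_2p$, for a constant $C_2$.

*Step 4: moving the longest column.*

Fix $(u,g,Y')$ with $\|g\|_1\le Cp$ and let $r$ vary. By (3), the weight on this curve is $w(r)=r^{-(k+1)/2}e^{r-\Psi(1/r)}$. Put

$$J=\int_{c_0\sqrt p/2}^\infty f'(s)^2w(s)\,ds.$$

In this range $|\partial Y/\partial r|^2\le Cp$. Integrating $J$ against $\frac12e^{-2\|g\|_1}du\,dg\,dY'$ therefore gives at most $Cp\lambda$. Put $M=C_2+42$ and consider a point of $E'$.

Suppose first that $\Psi(0)\le\Psi(1/r)+Mp$. By convexity, $\Psi(1/s)\le\Psi(1/r)+Mp$ for all $s\ge r$. Since $f$ vanishes for large $s$, the Cauchy–Schwarz inequality gives

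$$f(r)^2w(r)\le J\int_r^\infty\frac{w(r)}{w(s)}\,ds\le J\,e^{Mp+r}r^{-(k+1)/2}\,\Gamma\!\Big(\frac{k+3}2\Big)\le e^{Cp}p^{k/4}J.$$

Otherwise, the bound on $\mathcal D$ gives $\Psi(2/r)\le\Psi(1/r)-42p$. Then $w(r/2)\ge e^pw(r)$. By convexity, $w\ge e^{-41p}w(r)$ on $[r/2,r]$. Hence

$$f(r)^2w(r)\le2e^{-p}f(r/2)^2w(r/2)+e^{Cp}J.$$

Integrate these two bounds over $E'$, where $r\le81p$. We obtain

$$\frac1{2p}\le4e^{-p}+e^{Cp}p^{k/4}\lambda,$$

which proves the claim. □

**Corollary II.6.** *Let $p/n\to a\in(1,\infty)$, $\alpha=1$ and $e^{-p}\le T\le1/(p\log p)$. Then*

$$\sup_{W_0}\mathbb E\tau=p^{(1/4+o(1))(p-n)}.$$

*For the transposed shape $p\times n$, the same quantity is at most $1+\log(1/T)$ for large $p$.*

*Proof.* Propositions II.4 and II.2 give the lower bound and the last claim.

For the upper bound, $Y$ is killed outside $\Omega=\Omega_{1/(2\sqrt T)}$. On this set, $|H|$ and $|\nabla H|^2$ are at most $p^3/T$, and so is $\log\operatorname{vol}\Omega$. Girsanov's theorem and the Cauchy–Schwarz inequality give $\|P_1\phi\|_\infty\le e^{p^3/T}\|\phi\|_{L^2(dY)}$. Take $\phi=P_t1$ and use (2). For every $W_0$,

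$$\mathbb P(\tau>1+t)\le\exp(Cp^3/T-\Lambda t).$$

By Proposition II.5, $\mathbb E\tau\le1+Cp^3/(T\Lambda)\le e^{Cp}p^{k/4}$. □

## III. Interpretation for the training of a layer

We first check that weak noise does not destroy the minimizers at equilibrium.

**Proposition III.1.** *Let $n<p$, $\alpha=1$ and $T\le1/p$. Under the Gibbs measure, $\mathbb ER\le k+2npT(4+\log(1/T))$.*

*Proof.* Let $Z_T=\int e^{-(R-k)/T}dW$. Jensen's inequality gives $\mathbb E(R-k)\le2T\log(Z_{2T}/Z_T)$. Proposition II.1 gives $Z_{2T}\le Z_1\le e^n\pi^{np/2}$. On the cube of half-side $T$ around $(I_n\ \,0)$ we have $R-k\le3npT$, so $Z_T\ge(2T)^{np}e^{-3np}$. □

For very wide matrices, the trap does not require a Gibbs initialization.

**Proposition III.2.** *There are absolute constants $b,c>0$ with the following property. Let $n\le cp$, $\alpha=1$, $T\le1/p$ and $\varrho=b\sqrt{pT}$. If every column of $W_0$ has norm at most $\varrho/2$, then with probability at least $1-e^{-cp}$,*

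$$W_t\in\Omega_\varrho\quad\text{for all }t\le e^{cp}.$$

*This remains true if an adapted drift with columns of norm at most $\varrho$ is added to (1).*

*Proof.* Put $\kappa=10^{-4}$ and assume $n\le p/2$. We claim that for every fixed matrix $M$, with probability at least $1-2e^{-p}$, all unit vectors $u$ satisfy

$$\sup_{s\le1}\|B_s^\top u\|_1\le6p,\qquad\|(M+B_1)^\top u\|_1\ge\kappa p.\tag{11}$$

Using $1/4$-nets of the two spheres, $\sup_{s\le1}\|B_s\|_2\le6\sqrt p$ except with probability $9^{n+p}e^{-9p/2}\le e^{-p}$. This gives the first bound.

On that event, a unit vector violating the second bound has norm at most $13$ for the norm $\|M^\top u\|_1/p+6|u|$. The unit vectors with this property have a $\kappa$-net for that norm, of size at most $(27/\kappa)^{p/2}$. Some net point must then satisfy $\|(M+B_1)^\top u\|_1\le2\kappa p$. By the volume of the $l^1$ ball, each does so with probability at most $(5\kappa)^p$. A union bound proves (11).

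Let $Y=W/\sqrt T$, and put

$$\theta=\kappa/30,\qquad h=\theta/(2p),\qquad A=\sqrt{\theta p},\qquad\rho=b\sqrt p=\kappa A/16.$$

Fix $t\ge h$. Apply (11), rescaled, on $[t-h,t]$, conditionally on the past. For a unit vector $u$, let $N$ be the maximum of $\|Y_s^\top u\|_1$ on this interval. The drift moves $Y_s^\top u$ by at most $\theta(N+\rho/2)$ in $l^1$ norm, and the noise moves it by at most $12A$.

If $\|Y_t^\top u\|_1\le\kappa A/2$, then $N\le13A$. The drift then contributes less than $\kappa A/2$, which contradicts the second bound in (11). So, with probability at least $1-2e^{-p}$,

$$\|Y_t^\top u\|_1\ge8\rho\quad\text{for all unit vectors }u.\tag{12}$$

Assume $n\le\rho^2$. In $\Omega_\rho$, Itô's formula bounds the drift of $e^{|y_j|^2}$ by

$$\big(16\rho^2-4\|Y^\top y_j\|_1\big)\,e^{|y_j|^2}.$$

This is nonpositive when $|y_j|\ge\rho/2$ and (12) holds. On $[0,h]$ we use Gronwall's lemma instead, with $16\rho^2h\le1$. Stop at the exit time $\tau'$ from $\Omega_\rho$ and sum over $j$:

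$$e^{\rho^2}\,\mathbb P(\tau'\le t)\le p\Big(e^{1+\rho^2/4}+16\rho^2t\big(e^{\rho^2/4}+2e^{\rho^2-p}\big)\Big).$$

Since $\rho^2=b^2p$ and $p\ge1/c$, the result follows for small $c$. □

For example, the uniform Glorot initialization [17] has column norms at most $\sqrt{6n/p}$. Suppose that $n\log p=o(p)$ and take $T=24n/(b^2p^2)$. At equilibrium, the mean of $R$ is within $o(n)$ of its minimum. Yet, with high probability, every column of the trajectory has norm $o(1)$ until time $e^{cp}$. Every minimizer, in contrast, has $n$ columns of norm one.

## IV. Conclusion

For the squared Frobenius norm, transposition leaves the dynamics unchanged [1]. For the entrywise $l^1$ norm, in the regime of Corollary II.6, it reduces the worst-case time to leave the origin from $p^{(1/4+o(1))(p-n)}$ to at most $1+\log(1/T)$. The sparsification result of [1] thus extends to all horizontal shapes as a statement about minimizers, but not as a guarantee of efficient convergence for (1).

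Our upper bound concerns the growth of the first column, not the time needed to reach a minimizer. That time, the regime $p-n=o(p)$, and the effect of minibatch noise remain open.
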